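# A Short Proof of the Condition Number Estimates for Distributed Partitioned Optimization on a Cycle of Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed partitioned optimization, a variable is exchanged only among the nodes that use it. Chezhegov et al. (2022) measured the resulting gain on a ring of $n$ cliques of size $k$: the network Laplacian has condition number $\Theta(n^2k^2)$, while the partitioned communication matrix has condition number $\Theta(k)$. Their proof determines both spectra completely. This note derives the same theorem from one elementary lemma, applied twice, and two test vectors. No determinant, diagonalization or series expansion is needed, and the bounds hold with explicit constants for all $n\ge3$ and $k\ge2$.

*Keywords:* Distributed optimization, Graph Laplacian, Condition number, Algebraic connectivity, Hierarchical networks

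## 1. Introduction

A decentralized method can converge only as fast as information spreads through its network. For optimal methods on smooth strongly convex problems, the bound on the number of communication rounds is proportional to the square root of the condition number of the communication matrix (Scaman et al., 2017; Kovalev et al., 2020). When each local objective involves only a few variables, Chezhegov et al. (2022) replace the network Laplacian by a matrix $\mathbf W$ assembled from one subnetwork per variable. Their main theorem (Theorem 4 there) compares the two condition numbers on a cycle of cliques.

Earlier treatments of such networks describe the entire spectrum. For $\mathbf W$, Chezhegov et al. pass to a complement graph and expand its characteristic polynomial. For the network Laplacian, they block-diagonalize, apply the matrix determinant lemma, prove that one root of a quadratic is monotone, and expand that root in a Taylor series. The same block reduction appears for general hierarchical products in Skardal (2017), who continues by perturbation theory. The cycle of cliques is also the corona of the $n$-cycle with $K_{k-1}$, so its eigenvalues are given by Theorem 3.2 of Barik et al. (2007). That route requires a full eigenbasis, after which the smallest positive root must still be located and estimated.

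The theorem, however, concerns only the orders of the two extreme positive eigenvalues. We obtain the largest from the maximum degree, which is $k+1$ in both graphs involved. We bound the smallest from below by joining every node to one root, and from above by a test vector.

These tools are classical, and the contribution of this note is the observation that they suffice. Degree bounds go back to Fiedler (1973) and Anderson and Morley (1985). Bounding a spectral gap through a system of paths is the method of Jerrum and Sinclair (1989) and Diaconis and Stroock (1991). Paths with a common endpoint are the star embeddings studied by Guattery and Miller (2000). On the whole network, our path estimate is, up to a constant, McKay's bound in terms of order and diameter, published in Mohar (1991). Our test vector for that network is the leading-order eigenvector in the weak-coupling analysis of Skardal (2017). None of these results is assumed below.

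Section 2 recalls the matrix $\mathbf W$. Section 3 states the theorem and gives its complete proof. Appendix A, which that proof does not use, recovers the sharp constants found in the lemmas of Chezhegov et al.

### 1.1 Notation

For a nonzero positive semidefinite matrix, $\lambda_{\max}$ is the largest eigenvalue, $\lambda_{\min}^+$ is the smallest positive one, and $\chi=\lambda_{\max}/\lambda_{\min}^+$. We write $\mathbf L(\mathcal G)$ for the Laplacian of a simple graph $\mathcal G=(\mathcal V,\mathcal E)$, and $\lambda_{\max}(\mathcal G)$, $\lambda_{\min}^+(\mathcal G)$ for its extreme positive eigenvalues. The norm is Euclidean, $\mathbf 1$ is the all-ones vector, and $\mathbf e_\ell$ is the $\ell$-th coordinate vector. For $x\in\mathbb C^{\mathcal V}$ put
$$
Q(x)=x^*\mathbf L(\mathcal G)x=\sum_{\{i,j\}\in\mathcal E}|x_i-x_j|^2 .
$$
If $\mathcal G$ is connected, $Q$ vanishes only on constant vectors, so the Rayleigh principle reads
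$$
\lambda_{\max}(\mathcal G)=\max_{x\ne0}\frac{Q(x)}{\|x\|^2},\qquad
\lambda_{\min}^+(\mathcal G)=\min_{x\ne0,\ x\perp\mathbf 1}\frac{Q(x)}{\|x\|^2}. \tag{1}
$$
This is the only spectral result we take for granted.

## 2. Distributed partitioned optimization

### 2.1 The framework

The nodes of a network $\mathcal G=(\mathcal V,\mathcal E)$ minimize a sum of local objectives in the variables $x^1,\dots,x^n$. The nodes whose objectives involve $x^\ell$ agree on its value over a connected subnetwork $\tilde{\mathcal G}^\ell$. Let $\mathcal G^\ell$ be this subnetwork with the rest of $\mathcal V$ added as isolated nodes. The communication matrix of Chezhegov et al. is
$$
\mathbf W=\sum_{\ell=1}^n\mathbf L(\mathcal G^\ell)\otimes\mathbf e_\ell\mathbf e_\ell^\top .
$$

### 2.2 Spectrum of $\mathbf W$

Listing the coordinates by variable instead of by node turns $\mathbf W$ into $\operatorname{diag}(\mathbf L(\mathcal G^1),\dots,\mathbf L(\mathcal G^n))$. Isolated nodes contribute only zero rows and columns. Hence the positive eigenvalues of $\mathbf W$ are exactly those of the matrices $\mathbf L(\tilde{\mathcal G}^\ell)$.

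## 3. Cycle of cliques

Take $n\ge3$ disjoint cliques with $k\ge2$ nodes each. Choose one node in each clique, its *negotiator*, and join the negotiators in a ring in the order $1,\dots,n$. The resulting network is $\mathcal G_{RC}$.

The subnetwork $\tilde{\mathcal G}^\ell$ is a *crown*. It consists of clique $\ell$, whose negotiator we call the *center*, and the two neighboring negotiators, which are joined to the center by ring edges. All crowns are copies of one graph $\mathcal G_{cr}$, so Section 2.2 gives
$$
\chi(\mathbf W)=\chi(\mathbf L(\mathcal G_{cr})). \tag{2}
$$

**Theorem 1.** *For all $n\ge3$ and $k\ge2$,*
$$
k+1\le\chi(\mathbf W)\le2(k+1),\qquad
\frac{n^2k(k+1)}{4\pi^2}\le\chi(\mathbf L(\mathcal G_{RC}))\le2n^2k(k+1).
$$
*In particular, $\chi(\mathbf W)=\Theta(k)$ and $\chi(\mathbf L(\mathcal G_{RC}))=\Theta(n^2k^2)$, with absolute constants.*

**Corollary 2.** *Passing from $\mathbf L(\mathcal G_{RC})$ to $\mathbf W$ lowers the network factor $\sqrt\chi$ from $\Theta(nk)$ to $\Theta(\sqrt k)$, whatever the relative sizes of $n$ and $k$.*

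*Remark 3.* For $n=3$, the two neighboring negotiators are adjacent in $\mathcal G_{RC}$. All arguments below hold whether or not this edge is included in the crown.

Theorem 1 follows from the next lemma, applied once to each of the two graphs.

**Lemma 4.** *Let $\mathcal G$ be a connected graph with maximum degree $\Delta\ge1$, and fix a node $r$. Suppose that each node $v$ is joined to $r$ by a path $P_v$ with at most $d$ edges, and that no edge lies on more than $b$ of these paths. Then*
$$
\Delta\le\lambda_{\max}(\mathcal G)\le2\Delta,\qquad \lambda_{\min}^+(\mathcal G)\ge\frac1{bd}.
$$

**Proof.** The coordinate vector of a node of degree $\Delta$ has $Q=\Delta$. Summing $|x_i-x_j|^2\le2|x_i|^2+2|x_j|^2$ over the edges gives $Q(x)\le2\Delta\|x\|^2$. Finally, for $x\perp\mathbf 1$, the Pythagorean theorem and the Cauchy–Schwarz inequality along each path give
$$
\|x\|^2\le\|x-x_r\mathbf 1\|^2=\sum_v|x_v-x_r|^2
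\le d\sum_v\sum_{\{i,j\}\in P_v}|x_i-x_j|^2\le bd\,Q(x).
$$
All three bounds now follow from (1). ∎

We begin with the crown.

**Lemma 5.** $\lambda_{\min}^+(\mathcal G_{cr})=1$.

**Proof.** The center is adjacent to every other node. With the center as root, Lemma 4 applies with $b=d=1$ and gives the lower bound.

For the upper bound, let $x$ equal $0$ at the center, $2$ at the other $k-1$ nodes of the clique, and $1-k$ at the two neighboring negotiators. Then $x\perp\mathbf 1$. Only edges at the center contribute to $Q$, so $Q(x)=\|x\|^2$, and (1) applies. ∎

The whole network is handled in the same way.

**Lemma 6.** $\dfrac1{n^2k}\le\lambda_{\min}^+(\mathcal G_{RC})\le\dfrac{4\pi^2}{n^2k}$.

**Proof.** Take a negotiator as root. Every node reaches it through at most one clique edge and at most $n-1$ ring edges, and there are only $nk$ paths altogether. Lemma 4 with $d=n$ and $b=nk$ gives the lower bound.

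For the upper bound, put $\omega=e^{2\pi\mathrm i/n}$ and let $x$ equal $\omega^\ell$ on all of clique $\ell$. Then $x\perp\mathbf 1$ and $\|x\|^2=nk$. Only the $n$ ring edges contribute to $Q$, so $Q(x)=n|1-\omega|^2\le n(2\pi/n)^2$, and (1) applies. ∎

**Proof of Theorem 1.** Both $\mathcal G_{cr}$ and $\mathcal G_{RC}$ have maximum degree $(k-1)+2=k+1$. By Lemma 4, both have $k+1\le\lambda_{\max}\le2(k+1)$. Divide by the estimates in Lemmas 5 and 6, and use (2). ∎

## 4. Conclusion

The crown and the whole network have largest eigenvalues of the same order, so the gain from partitioning comes from the smallest positive eigenvalue. The proof also explains the size of this gain. In the whole network, the paths to a root have length of order $n$, and a number of order $nk$ of them share an edge. In a crown, every path is a separate single edge. The improvement factor $\Theta(n^2k)$ is the product of these two savings.

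## Appendix A. Sharp constants

While proving their theorem, Chezhegov et al. also find the exact value of $\chi(\mathbf W)$ and the leading term of $\lambda_{\min}^+(\mathcal G_{RC})$ as $n\to\infty$. Both can be recovered from (1).

**Proposition 7.** *Let $\sigma=4\sin^2(\pi/n)$. Then*
$$
\chi(\mathbf W)=k+2,\qquad \frac{\sigma}{k+\sigma}\le\lambda_{\min}^+(\mathcal G_{RC})\le\frac\sigma k .
$$
*Consequently, $\lambda_{\min}^+(\mathcal G_{RC})=\dfrac{4\pi^2}{n^2k}\bigl(1+O(n^{-2})\bigr)$ uniformly in $k$.*

**Proof.** The crown has $k+2$ nodes. Summing over all unordered pairs of nodes instead of over edges gives
$$
Q(x)\le\sum_{i<j}|x_i-x_j|^2=(k+2)\|x\|^2-|\mathbf 1^\top x|^2\le(k+2)\|x\|^2 .
$$
Equality holds throughout when $x$ is $k+1$ at the center and $-1$ elsewhere. Thus $\lambda_{\max}(\mathcal G_{cr})=k+2$, and Lemma 5 and (2) give $\chi(\mathbf W)=k+2$.

On $\mathcal G_{RC}$, the test vector of Lemma 6 has Rayleigh quotient $|1-\omega|^2/k=\sigma/k$, which is the upper bound.

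For the lower bound, note that the vectors $(\omega^{j\ell})_{\ell=1}^n$, $0\le j<n$, form an eigenbasis of the Laplacian of the $n$-cycle, with eigenvalues $2-\omega^j-\omega^{-j}=4\sin^2(\pi j/n)$. The smallest positive one is $\sigma$.

Let $x\perp\mathbf 1$, and split $Q(x)=Q_C+Q_R$ into the contributions of clique edges and ring edges. Define $y$ by giving every node the value of $x$ at its negotiator, and let $c$ be the mean of $y$. A negotiator is adjacent to the rest of its clique, so $\|x-y\|^2\le Q_C$. Applying (1) to the $n$-cycle gives $\|y-c\mathbf 1\|^2\le kQ_R/\sigma$. By the triangle and Cauchy–Schwarz inequalities,
$$
\|x\|\le\|x-c\mathbf 1\|\le\sqrt{Q_C}+\sqrt{kQ_R/\sigma}\le\sqrt{(1+k/\sigma)\,Q(x)} .
$$
The lower bound follows from (1). The last assertion holds because $\sigma=4\pi^2n^{-2}\bigl(1+O(n^{-2})\bigr)$. ∎
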